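# Generic well-posedness of evolutionary equilibrium problems under smooth perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Deville-Godefroy-Zizler principle for the quasistatic evolution of the equilibrium points of a lower transitive bifunction, that is, for energetic solutions of rate-independent systems. The state space is a bounded complete metric space, the energy is lower semi-continuous and bounded below, and the dissipation is finite and continuous. No compactness or convexity is assumed. Given separable classes of Lipschitz loads and of initial states, one generic time-independent perturbation of the energy makes the problem well posed for a residual set of loads and initial states: a solution exists, it is unique almost everywhere in time, and all approximate solutions converge to it almost everywhere. For superlinear energies on Banach spaces with separable dual, the perturbation is generic in $C^1$. An example in $\ell_2$ shows that $C^1$ cannot be replaced by $C^{1,\alpha}$ for any $\alpha>0$.

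Keywords and phrases: equilibrium problems, smooth variational principles, rate-independent systems, generic well-posedness.

Mathematics Subject Classification 2020: 49J40, 49J45, 49K40, 47J35.

## 1 Introduction

The equilibrium problem for a bifunction $f$ on a set $X$ reads:

$$\text{(EP)}\quad\text{Find }\bar x\in X\text{ such that } f(\bar x,y)\ge0\text{ for all }y\in X.$$

Without compactness it may have no solution. Finet and Quarta [8] showed that a small perturbation, smooth if the space allows it, produces one. Their bifunctions may be vector-valued. Besides conditions of semi-continuity and lower boundedness, they are *diagonal null*, $f(x,x)=0$, and *lower transitive*, $f(x,z)\le f(x,y)+f(y,z)$. Principles of Ekeland type for this class go back to [17] and [3].

The model for [8] is the Deville-Godefroy-Zizler principle [5]: if $\Phi$ is proper, lower semi-continuous and bounded below, then $\Phi+g$ has a strong minimum for generic $g$ in a suitable space of smooth functions. It gives existence, uniqueness and convergence of approximate solutions at once.

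A real diagonal null and lower transitive bifunction has the form
$$f(x,y)=\Phi(y)-\Phi(x)+D(x,y),$$
where $D\ge0$ satisfies the triangle inequality. For (EP) the term $D$ matters little, because every minimizer of $\Phi$ is a solution. It becomes essential when a load $\ell_t$ is applied, since it gives the system a memory. Put $E_t=\Phi+g-\ell_t$ and $f_t(x,y)=E_t(y)-E_t(x)+D(x,y)$. The evolutionary problem is:

$$\text{(EEP)}\quad\text{Find }u:[0,T]\to X\text{ such that each }u(t)\text{ solves (EP) for }f_t\text{ and energy is balanced.}$$

Definition 1 gives the details, including the role of the initial state $a$. The solutions are the *energetic solutions* of Mielke, Theil and Levitas [14, 15]. We ask whether the whole conclusion of the Deville-Godefroy-Zizler principle holds for (EEP). In Banach spaces our answer is as follows, where $C^1_b$ denotes the bounded $C^1$ functions with bounded derivative.

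**Theorem.** *Let $B$ be a Banach space with separable dual. Let $\Phi:B\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and bounded below, with $\Phi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Let $D(x,y)=R(y-x)$, with $R:B\to[0,\infty)$ continuous and sublinear.*

*(a) For every $g$ in a dense $G_\delta$ subset of $C^1_b(B)$, (EEP) is well posed for a residual set of pairs $(\ell,a)\in W^{1,1}(0,T;B^*)\times B$.*

*(b) Let $(\ell,a)$ be given. If $\ell$ is piecewise affine, or if $\ell$ is piecewise $C^1$ and $R\ge c\|\cdot\|$ with $c>0$, then (EEP) is well posed for a residual set of $g\in C^1_b(B)$.*

*(c) For $B=\ell_2$ there are such $\Phi$ and $R$ for which (a) and (b) fail when $C^1_b$ is replaced by $C^{1,\alpha}_b$, for every $\alpha\in(0,1]$. Even existence fails.*

By (c), the second-order principle of Borwein and Preiss [4] and the linear principle of Stegall [19] have no evolutionary counterpart in this generality.

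The general existence theorems for (EEP) require compact sublevels in some topology, together with a closed set of stable states [11, 13]; see also [16, Section 2.3]. Uniqueness is known mainly for smooth uniformly convex energies [13, 14], and one-dimensional solutions are characterized in [18]. Mielke and Rindler [12] use perturbed incremental problems to approximate a solution which is already given. The parametric variational principles of [6, 20] concern families of minimization problems without memory. Generic transversality, for the different problem of evolving critical points of smooth energies, is studied in [2]. Our Baire argument follows the pattern of the theorem of Lasota and Yorke on differential equations [10]. The idea that small wiggles of an energy can pin a state is familiar in mechanics [1].

Section 2 contains the definitions. In Section 3 we introduce *guides*, which are finite sequences of states satisfying strict inequalities, and construct them (Proposition 8). The difficulty is that the perturbation does not depend on time, so a well which is used once must not attract the state later.

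Smoothing the perturbation destroys these inequalities. In Section 4 we show that a guide nevertheless traps all approximate evolutions (Proposition 9). This is the key step for smoothness, genericity and uniqueness. Section 5 contains the general principle (Theorem 11), its Banach space form (Corollary 12) and the counterexample (Theorem 14).

## 2 Preliminaries and notation

Unless otherwise stated, we assume that:

- $(X,d)$ is a bounded complete metric space;
- $\Phi:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous (lsc) and bounded below;
- $D:X\times X\to[0,\infty)$ is continuous, diagonal null and lower transitive.

The function $D$ may be asymmetric and may vanish off the diagonal.

This setting contains every real diagonal null and lower transitive $f$ such that $f(x,\cdot)$ is lsc and bounded below and $f(x,y)+f(y,x)\to0$ as $y\to x$. Indeed, fix $o\in X$ and put $\Phi=f(o,\cdot)$ and $D(x,y)=f(x,y)-\Phi(y)+\Phi(x)\ge0$. Then $D(x,y)+D(y,x)=f(x,y)+f(y,x)$, and the triangle inequality makes $D$ continuous.

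We write $\operatorname{lip}h$ for the Lipschitz constant of $h$, and norm the space $\operatorname{Lip}(X)$ by $\|h\|_{\rm Lip}=\|h\|_\infty+\operatorname{lip}h$. For a Banach space $\Lambda$, $W^{1,1}(0,T;\Lambda)$ is the space of primitives of Bochner integrable functions.

A *datum* is a triple $\pi=(g,\ell,a)$ with $g\in\operatorname{Lip}(X)$, $\ell\in W^{1,1}(0,T;\operatorname{Lip}(X))$ and $a\in X$. It defines $E_t$ and $f_t$ as in the introduction; the first argument of $f_t$ always lies in $\operatorname{dom}\Phi$. The distance between two data is
$$\|g-g'\|_\infty+\|\ell-\ell'\|_{W^{1,1}}+d(a,a').$$
Finally, $\operatorname{Diss}(u;s,t)$ is the supremum of $\sum_iD(u(r_{i-1}),u(r_i))$ over the partitions $(r_i)$ of $[s,t]$.

**Definition 1.** *Let $\eta\ge0$. A map $u:[0,T]\to\operatorname{dom}\Phi$, with $t\mapsto\dot\ell_t(u(t))$ integrable, is an **$\eta$-evolution** for $\pi$ if, for all $y\in X$ and $0\le s\le t\le T$,*

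$$E_0(u(0))+D(a,u(0))\le E_0(y)+D(a,y)+\eta,\tag{I}$$
$$f_t(u(t),y)\ge-\eta,\tag{S}$$
$$E_t(u(t))+\operatorname{Diss}(u;s,t)\le E_s(u(s))-\int_s^t\dot\ell_r(u(r))\,dr+\eta.\tag{E}$$

*An **evolution**, or solution of (EEP), is a $0$-evolution with equality in (E).*

Condition (I) allows an initial jump. If $a$ is an equilibrium point of $f_0$, it is satisfied by $u(0)=a$.

**Lemma 2.** *Every datum has an $\eta$-evolution for every $\eta>0$.*

PROOF. We use the usual incremental scheme. Take a partition $(t_k)_{0\le k\le N}$ of $[0,T]$ and numbers $\eta_k>0$. Choose $x_0$ satisfying (I) up to $\eta_0$, and then $x_k$ minimizing $f_{t_k}(x_{k-1},\cdot)$ up to $\eta_k$. Thus $f_{t_k}(x_{k-1},x_k)\le\eta_k$ and, by lower transitivity, $f_{t_k}(x_k,\cdot)\ge-\eta_k$. The function equal to $x_k$ on $[t_k,t_{k+1})$ and to $x_N$ at $T$ is an $\eta$-evolution with
$$\eta=\sum_k\eta_k+2\max_k\int_{t_{k-1}}^{t_k}\|\dot\ell_r\|_\infty\,dr,$$
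and this number can be made arbitrarily small. □

**Definition 3.** *The datum $\pi$ is **well posed** if there are an evolution $u$ and a null set $\mathcal N\subset[0,T]$ with the following property. Whenever $\pi_n\to\pi$, $\eta_n\to0$ and $u_n$ is an $\eta_n$-evolution for $\pi_n$, the sequence $(u_n(t))$ is relatively compact for every $t$ and converges to $u(t)$ for $t\notin\mathcal N$.*

In that case all evolutions agree outside $\mathcal N$, and the incremental scheme converges there without extraction of a subsequence.

**Definition 4.** *(i) $D$ is **non-degenerate** if there are $c,C>0$ such that, for every finite sequence $z_0,\dots,z_n$,*
$$D(z_0,z_n)+c\sum_{i=1}^nd(z_{i-1},z_i)\le\sum_{i=1}^nD(z_{i-1},z_i)+C\,d(z_0,z_n).\tag{1}$$

*(ii) A load $\ell$ is **regular** if it is piecewise affine, or if it is piecewise $C^1$ and $D$ is non-degenerate.*

*(iii) A Banach space $Z$, given with a bounded linear map into $\operatorname{Lip}(X)$, is **admissible** if there is $M$ with the following property. For every $h\in\operatorname{Lip}(X)$, every non-empty finite $F\subset X$ and every $\eta>0$, some $g\in Z$ satisfies*
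$$\|g\|_Z\le M\|h\|_{\rm Lip},\qquad g\ge h-\eta\ \text{ on }X,\qquad g\le h+\eta\ \text{ on }F.$$

Condition (1) holds if $c\,d\le D\le C\,d$. It also holds for $D+\varepsilon d$, whatever $D$ and $\varepsilon>0$ are. The space $\operatorname{Lip}(X)$ is admissible, and so are the usual smooth spaces. The sum of bumps used below is a variant of Leduc's construction (see [5]).

**Lemma 5.** *Let $B$ be a Banach space with a Lipschitz bump function which is $C^1$ (resp. Fréchet or Gâteaux differentiable). Let $X\subset B$ be closed, with $d(x,y)=\min\{1,\|x-y\|\}$. Then the space $Z$ of bounded Lipschitz functions on $B$ with the same smoothness, normed by $\|g\|_\infty+\|g'\|_\infty$, is admissible.*

PROOF. After a translation, a dilation and a composition with a smooth real function, we have $\chi\in Z$ and $r\in(0,1)$ with $0\le\chi\le1$, $\chi(x)=1$ for $\|x\|\le r$ and $\chi(x)=0$ for $\|x\|\ge1$. Put
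$$\psi(x)=\sum_{i=0}^n2^{1-i}\bigl(1-\chi(2^ix)\bigr).$$
Then $\psi(0)=0$ and $\min\{1,\|x\|\}-2^{-n}\le\psi(x)\le4$. At each point at most $1+\log_2(1/r)$ terms have a non-zero derivative, so $\|\psi'\|_\infty$ is bounded independently of $n$.

By homogeneity assume $\|h\|_{\rm Lip}=1$. For $\zeta>0$ put
$$g(y)=-\zeta\log\sum_{x\in F}\exp\Bigl(-\frac{h(x)+\psi(y-x)}{\zeta}\Bigr).$$
Then $\|g'\|_\infty\le\|\psi'\|_\infty$ and $\|g\|_\infty\le5+\zeta\log|F|$. Moreover $g\le h$ on $F$, and $g\ge h-2^{-n}-\zeta\log|F|$ on $X$. Take $n$ large and $\zeta$ small. □

## 3 Guides

In this section $\ell$ is piecewise $C^1$, and $L>0$ is a bound for $\operatorname{lip}\dot\ell_t$.

**Definition 6.** *A **guide** for $\pi$ on $[0,b]$ consists of times $0=t_0<\dots<t_N=b$, points $x_0,\dots,x_N\in\operatorname{dom}\Phi$ and a number $\sigma>0$, such that $\ell$ is $C^1$ on each $I_k=[t_{k-1},t_k]$ and the following conditions hold, where $w_k(t)=f_t(x_{k-1},x_k)$.*

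*(G0) For all $y$, $\ E_0(y)+D(a,y)\ge E_0(x_0)+D(a,x_0)+\sigma d(y,x_0)$.*

*(G1) For all $y$ and all $t\in I_k$,*
$$f_t(x_{k-1},y)\ge\min\{\sigma d(y,x_{k-1}),\ w_k(t)+\sigma d(y,x_k)\}.$$

*(G2) If $x_{k-1}\ne x_k$, then $w_k(t_{k-1})>0>w_k(t_k)$ and $\dot w_k<0$ on $I_k$.*

We allow $b=0$ and $N=0$. In case (G2), the zero of $w_k$ in $I_k$ is called a *jump time*. The *step function* of the guide starts at $x_0$ and passes from $x_{k-1}$ to $x_k$ at that time.

**Remark 7.** 1. A guide remains a guide, with constant $\sigma-\operatorname{lip}h$, when a function $h$ with small enough Lipschitz constant is added to $g$.

2. If $t\in I_k$ and $w_k(t)<0$, lower transitivity and (G1) give
$$f_t(x_k,y)\ge f_t(x_{k-1},y)-w_k(t)\ge\min\Bigl\{\sigma,\frac{|w_k(t)|}{\operatorname{diam}X}\Bigr\}\,d(y,x_k).\tag{2}$$
Consequently every guide ends with $f_b(x_N,\cdot)\ge\sigma'd(\cdot,x_N)$ for some $\sigma'>0$. If $x_{N-1}=x_N$ this is (G1), and if $N=0$ it follows from (G0).

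**Proposition 8 (Existence of guides).** *Let $(g,\ell,a)$ be a datum with a regular load, and let $\varepsilon>0$. There is $h$ with $\|h\|_{\rm Lip}<\varepsilon$ such that $(g+h,\ell,a)$ has a guide on $[0,T]$.*

PROOF. Additive constants play no role and $X$ is bounded, so it suffices to control Lipschitz constants.

We use Ekeland's principle [7] in the following form. If $\Psi$ is proper, lsc and bounded below, and $\varepsilon'>0$, there is $x$ with $\Psi+\varepsilon'd(\cdot,x)\ge\Psi(x)$. Hence $\Psi+2\varepsilon'd(\cdot,x)$ has a *sharp* minimum at $x$: it is at least $\Psi(x)+\varepsilon'd(\cdot,x)$. A sharp minimum stays sharp, at the same point, under perturbations with small enough Lipschitz constant. Applied to $E_0+D(a,\cdot)$, this gives a guide on $[0,0]$.

Divide $[0,T]$ into finitely many intervals $[b,b']$, each of one of two kinds:

- (A) $\ell$ is affine on $[b,b']$;
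- (B) $\ell$ is $C^1$ on $[b,b']$, (1) holds, and $L(b'-b)\le c/2$.

By Remark 7(1), it suffices to extend a guide from $[0,b]$ to $[0,b']$ by an arbitrarily small perturbation. We rename its last point $x_0$.

(i) *Incremental points.* Let $N$ be large, $\tau=(b'-b)/N$ and $t_k=b+k\tau$. Let $\omega$ be the maximum of $\operatorname{lip}(\dot\ell_t-\dot\ell_s)$ over $s,t\in[b,b']$ with $|t-s|\le\tau$. Put
$$\lambda_k=k\tau\omega,\qquad\kappa=\lambda_N+L\tau.$$
Then $\kappa\to0$ as $N\to\infty$. In case (A) all $\lambda_k$ vanish. In case (B) we assume $\kappa\le\min\{1,c/8\}$.

Apply Ekeland's principle $N$ times. Each perturbation is taken small enough to preserve the preceding sharp minima, including that of $f_b(x_0,\cdot)$ at $x_0$. Their sum can be made arbitrarily small, and we absorb it in $g$. We obtain points $x_k$, numbers $\gamma_k$ and $\sigma>0$ such that, for $1\le k\le N$ and all $y$,
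$$f_{t_k}(x_{k-1},y)+\lambda_kd(x_{k-1},y)\ge-\gamma_k+\sigma d(y,x_k),\tag{3}$$
with equality at $y=x_k$.

Put $d_k=d(x_{k-1},x_k)$. Then $\gamma_k\ge\sigma d_k$, and $\gamma_k=0$ if $d_k=0$. By lower transitivity,
$$f_{t_k}(x_k,y)\ge-\lambda_kd(x_k,y)\qquad(0\le k\le N).\tag{4}$$
With the convention $t_{N+1}=t_N$, it follows that
$$f_t(x_k,y)\ge-\kappa\,d(x_k,y)\ \text{ for }t\in[t_k,t_{k+1}],\qquad\text{and}\qquad\lambda_kd_k+\gamma_k\le\kappa d_k.\tag{5}$$

If $t=t_{k-1}+\theta\tau$ with $0\le\theta\le1$, then
$$\operatorname{lip}\bigl(\ell_t-(1-\theta)\ell_{t_{k-1}}-\theta\ell_{t_k}\bigr)\le(1-\theta)\tau\omega=(1-\theta)(\lambda_k-\lambda_{k-1}).$$
Combining (3) with (4) for the index $k-1$, with weights $\theta$ and $1-\theta$, we get
$$f_t(x_{k-1},y)+\lambda_kd(x_{k-1},y)\ge-\gamma_k\qquad(t\in I_k).\tag{6}$$

(ii) *The perturbation.* Choose $q\in(0,1)$ such that $(1-q)\gamma_k<q\gamma_i$ for all $k$ and all $i$ with $\gamma_i>0$. Put $\delta=2\kappa$ in case (A), and $\delta=2\kappa+8\kappa(C+1)/c$ in case (B). Define
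$$h_0=0,\qquad h_k=h_{k-1}+\lambda_kd_k+q\gamma_k,\qquad h(y)=\min_{0\le j\le N}\bigl(h_j+\delta d(y,x_j)\bigr).$$
Thus $\operatorname{lip}h\le\delta$, which tends to $0$ as $N\to\infty$.

(iii) *Earlier wells do not attract.* We claim that there is $\mu>0$ such that, for $j\le m\le N$, $t\in[t_m,t_{m+1}]$ and $y\in\operatorname{dom}\Phi$,
$$f_t(x_m,y)+h_j-h_m+\delta d(y,x_j)\ge\mu\sum_{j<i\le m}d_i.\tag{7}$$

*Case (A).* Let $p=\dot\ell$, $p_i=p(x_i)$ and $\Gamma_i=\gamma_1+\dots+\gamma_i$. By (3) and (4),
$$0\le\gamma_i\le\tau(p_i-p_{i-1}).$$
The function $V_i(s)=f_s(x_i,y)-\Gamma_i$ is affine with slope $p_i-p(y)$. Lower transitivity gives $V_i(t_i)\ge V_{i-1}(t_i)$.

Let $r$ be the largest index in $[j,m]$ with $p_r<p(y)$, and let $r=j$ if there is none. By (4), on $[t_r,t_{r+1}]$ we have
$$V_r\ge-\Gamma_r-\tau(p(y)-p_r)^+\ge-\Gamma_j-\tau(p(y)-p_j)^+.$$
The functions $V_i$ with $r<i\le m$ are non-decreasing, so $V_m(t)$ has the same lower bound. Hence
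$$f_t(x_m,y)\ge\Gamma_m-\Gamma_j-L\tau\,d(y,x_j).$$
Since $h_i=q\Gamma_i$, this gives (7) with $\mu=(1-q)\sigma$.

*Case (B).* Put
$$S=\sum_{j<i\le m}d_i+d(x_m,y),\qquad Q=f_t(x_m,y)+h_j-h_m.$$
By (5), $Q\ge-\kappa S$.

For a second estimate, note that (1) also holds for $f_{t_j}$, because the energy terms telescope. Apply it to $x_j,\dots,x_m,y$, using
$$f_{t_j}(x_j,y)\ge-d(x_j,y),\qquad f_{t_j}(x_{i-1},x_i)\le\tfrac c2d_i,\qquad f_{t_j}(x_m,y)\le f_t(x_m,y)+\tfrac c2d(x_m,y).$$
We find $f_t(x_m,y)\ge\frac c2S-(C+1)d(x_j,y)$. Since $h_m-h_j\le\kappa S$,
$$Q\ge\tfrac c4S-(C+1)d(x_j,y).$$
Combine this estimate and the first one with weights $8\kappa/c$ and $1-8\kappa/c$. The result is $Q\ge\kappa S-\delta d(x_j,y)$, which gives (7) with $\mu=\kappa$.

Taking $y=x_m$ in (7), and recalling that $(h_j)$ is non-decreasing, we see that $h(x_m)=h_m$ for every $m$.

(iv) *Verification of (G1).* Fix $k$ and $t\in I_k$, and write $x=x_{k-1}$, $x'=x_k$. After addition of $h$, the value of the bifunction at $(x,y)$ is $\min_jA_j$, where
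$$A_j=f_t(x,y)+h_j-h_{k-1}+\delta d(y,x_j).$$
Its value at $(x,x')$ is $w(t)=f_t(x,x')+h_k-h_{k-1}$. Every index $j$ falls under one of four cases.

- If $x_j=x$, then $A_j\ge\kappa d(y,x)$ by (5).
- If $x_j=x'$, then (3) gives $f_t(x,y)-f_t(x,x')\ge-(\lambda_k+L\tau)d(y,x')$. Hence $A_j\ge w(t)+\kappa d(y,x')$.
- If $j<k-1$ and $x_j\ne x$, then $A_j\ge\mu d(x_j,x)>0$ by (7).
- If $j>k$ and $x_j\ne x'$, the triangle inequality gives $h_j-h_{k-1}+\delta d(y,x_j)\ge\lambda_kd(x,y)+q\sum_{i=k}^j\gamma_i$. By (6) and the choice of $q$, $A_j\ge q\sum_{i=k+1}^j\gamma_i-(1-q)\gamma_k>0$.

The last two bounds do not depend on $t$ or $y$. As $X$ is bounded, (G1) holds with some positive constant.

(v) *Verification of (G2).* Let $x\neq x'$. By (3) and (4),
$$w(t_k)=-(1-q)\gamma_k<0,\qquad w(t_{k-1})\ge\tau\omega d_k+q\gamma_k>0.$$
So the mean of $\dot w$ on $I_k$ is at most $-\omega d_k-\gamma_k/\tau$. Its oscillation is at most $\omega d_k$, hence $\dot w<0$. □

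## 4 Approximate evolutions

In the next result the perturbations have to be close to $g$ from below only, except at finitely many points. This is what an admissible space provides.

**Proposition 9 (Localization of approximate evolutions).** *Suppose that $(g,\ell,a)$ has a guide on $[0,T]$, with set of points $F$ and step function $v$. Let $\eta_n\to0$, and let $(g_n,\ell^n,a_n)$ be data such that $\ell^n\to\ell$ in $W^{1,1}$, $a_n\to a$, and*
$$g_n\ge g-\eta_n\ \text{ on }X,\qquad g_n\le g+\eta_n\ \text{ on }F.$$
*Let $u_n$ be an $\eta_n$-evolution for $(g_n,\ell^n,a_n)$. Then $\operatorname{dist}(u_n(t),F)\to0$ uniformly on $[0,T]$, and $u_n\to v$ uniformly on every compact set containing no jump time.*

PROOF. Write $E^n_t$ and $f^n_t$ for the objects defined by the $n$-th datum. All terms $o(1)$ are uniform in $t$ and $y$. For $x,z\in F$,
$$f^n_t(x,y)\ge f_t(x,y)-o(1),\qquad f^n_t(x,z)=f_t(x,z)+o(1).\tag{8}$$
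We also use the identity
$$f^n_t(x,y)+f^n_t(y,z)-f^n_t(x,z)=\Delta(x,y,z):=D(x,y)+D(y,z)-D(x,z).$$
The function $\Delta$ is continuous and vanishes when $y=x$ or $y=z$.

(i) *A Gronwall estimate.* Fix $x,z\in F$ and put
$$W_t(y)=f_t(x,y)-f_t(x,z),\qquad W^n(t)=f^n_t(x,u_n(t))-f^n_t(x,z).$$
Then $\partial_tW_t(y)=\dot\ell_t(z)-\dot\ell_t(y)\le L\,d(y,z)$, and $W_t(u_n(t))\le W^n(t)+o(1)$ by (8).

Let $K>0$. Suppose that, for large $n$, the inequality $\partial_tW_t(y)\le KW_t(y)$ holds at $y=u_n(t)$ for all $t\in[s,s']$. We claim that
$$\limsup_n\,\sup_{[s,s']}W^n\le C_K\limsup_nW^n(s)^+,\tag{9}$$
where $C_K$ depends only on $K$ and $T$.

Indeed, (E) and the triangle inequality for $D$ give
$$W^n(t)\le W^n(s)+\int_s^t\bigl(\dot\ell^n_r(z)-\dot\ell^n_r(u_n(r))\bigr)\,dr+\eta_n.$$
In particular $H_n=\sup_{[s,s']}(W^n)^+$ is finite. The integrand is at most $KH_n+o(1)+2\|\dot\ell^n_r-\dot\ell_r\|_\infty$. If $s'-s\le1/(2K)$, it follows that $H_n\le2W^n(s)^+ +o(1)$. The general case follows by subdivision.

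(ii) *Start and rest.* Say that $(u_n)$ is *attached* to $x$ at time $t$ if $\limsup_nf^n_t(x,u_n(t))\le0$.

By the triangle inequality, $D(a_n,\cdot)\to D(a,\cdot)$ uniformly. So (I) with $y=x_0$, together with (G0), gives $u_n(0)\to x_0$. Using (I) again, $E^n_0(u_n(0))\le E^n_0(x_0)+o(1)$. Thus $(u_n)$ is attached to $x_0$ at time $0$.

Suppose that $(u_n)$ is attached to $x\in F$ at time $s$, and that $f_t(x,\cdot)\ge\sigma'd(\cdot,x)$ on $[s,s']$ for some $\sigma'>0$. Then (9) applies with $z=x$ and $K=L/\sigma'$. Hence $u_n\to x$ uniformly on $[s,s']$, and $(u_n)$ is attached to $x$ at time $s'$. This covers the intervals $I_k$ with $x_{k-1}=x_k$.

(iii) *Up to a jump.* Suppose that $(u_n)$ is attached to $x=x_{k-1}$ at time $t_{k-1}$, and that $x'=x_k\ne x$. Let $w=w_k$, let $s$ be the jump time, and put $K=L/\sigma$. By (G2) there is $s'\in(s,t_k)$ such that $\dot w\le Kw$ on $[t_{k-1},s']$.

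For $t$ in this interval and $y\in\operatorname{dom}\Phi$, (G1) leaves two alternatives.

- If $f_t(x,y)\ge\sigma d(y,x)$, then $\partial_tf_t(x,y)\le L\,d(y,x)\le Kf_t(x,y)$.
- If $f_t(x,y)\ge w(t)+\sigma d(y,x')$, then $\partial_tf_t(x,y)\le\dot w(t)+L\,d(y,x')\le Kf_t(x,y)$.

So (9), with $z=x$, gives
$$f^n_t(x,u_n(t))\le o(1)\qquad\text{on }[t_{k-1},s'].\tag{10}$$
Since $w>0$ on $[t_{k-1},s)$ and $w(s)=0$, both conclusions of the proposition follow on $[t_{k-1},s]$ from (8), (10) and (G1).

(iv) *After the jump.* Fix $s''\in(s,s')$. For large $n$, the second alternative holds at $y=u_n(t)$ for all $t\in[s'',s']$. Otherwise, along a subsequence, the first one holds at $y_n=u_n(r_n)$ for some $r_n\in[s'',s']$. Then (8) and (10) give $y_n\to x$ and $f^n_{r_n}(x,y_n)\to0$. By (S),
$$-\eta_n\le f^n_{r_n}(y_n,x')=f^n_{r_n}(x,x')-f^n_{r_n}(x,y_n)+\Delta(x,y_n,x')\le w(s'')+o(1).$$
This is impossible, since $w(s'')<0$.

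Now take $z=x'$ in (i). We have just shown that $W_t(u_n(t))\ge\sigma d(u_n(t),x')$ on $[s'',s']$, so (9) applies there. On $[s,s'']$, (10) gives $W^n\le|w(s'')|+o(1)$. The constant $C_K$ does not depend on $s''$, so letting $s''\downarrow s$ we obtain
$$W^n\le o(1)\qquad\text{on }[s,s'].$$
On this interval (G1) reads
$$W_t(y)\ge\min\{|w(t)|+\sigma d(y,x),\ \sigma d(y,x')\}.$$
Both conclusions follow on $[s,s']$. In particular $u_n(s')\to x'$, and
$$f^n_{s'}(x',u_n(s'))=W^n(s')+\Delta(x,x',u_n(s'))\le o(1).$$
Thus $(u_n)$ is attached to $x'$ at time $s'$. By (2), step (ii) applies on $[s',t_k]$. Induction on $k$ completes the proof. □

**Proposition 10.** *There is a $G_\delta$ set $\mathcal O$ of data such that:*

*(a) every $\pi\in\mathcal O$ is well posed;*

*(b) if $Z$ is admissible, $\ell$ is regular and $a\in X$, then $\{g\in Z:(g,\ell,a)\in\mathcal O\}$ is a dense $G_\delta$ subset of $Z$.*

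PROOF. Let $\mathcal O_m$ be the set of data $\pi$ for which there exist

- a number $\eta>0$ and a finite set $F\subset X$,
- a finite union $J$ of compact intervals, of measure at most $2^{-m}$,
- a locally constant map $v:[0,T]\setminus J\to X$,

such that every $\eta$-evolution $u$ for every datum at distance less than $\eta$ from $\pi$ satisfies
$$\operatorname{dist}(u(t),F)\le2^{-m}\ \text{ for all }t,\qquad d(u(t),v(t))\le2^{-m}\ \text{ for }t\notin J.\tag{11}$$
The set $\mathcal O_m$ is open, as one sees by halving $\eta$. Put $\mathcal O=\bigcap_m\mathcal O_m$.

(a) Let $F_m,J_m,v_m$ correspond to $\pi\in\mathcal O$. The set $\mathcal N=\limsup_mJ_m$ is null. Any sequence $(u_n)$ as in Definition 3 satisfies (11) for each $m$, once $n$ is large. Hence $(u_n(t))$ is totally bounded for every $t$. For $t\notin\mathcal N$ it is a Cauchy sequence, and its limit $\lim_mv_m(t)$ does not depend on $(u_n)$.

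It remains to find an evolution. By Lemma 2 there are $\frac1n$-evolutions $u_n$ for $\pi$. Let $u(t)$ be the limit of $u_n(t)$ along a fixed free ultrafilter $\mathcal U$. By lower semi-continuity and (S), for all $y$,
$$E_t(u(t))\le\lim_{\mathcal U}E_t(u_n(t))\le E_t(y)+D(u(t),y).$$
So $u(t)\in\operatorname{dom}\Phi$ and (S) holds with $\eta=0$. Taking $y=u(t)$ shows that the energies converge along $\mathcal U$. The dissipation is lsc for pointwise convergence. Since $u_n\to u$ outside $\mathcal N$, the integrals in (E) converge by dominated convergence. Thus (I) and (E) hold with $\eta=0$.

For the reverse inequality, let $(r_i)$ be a partition of $[s,t]$. Summing the inequalities $f_{r_{i-1}}(u(r_{i-1}),u(r_i))\ge0$ gives
$$E_s(u(s))\le E_t(u(t))+\operatorname{Diss}(u;s,t)+\sum_i\int_{r_{i-1}}^{r_i}\dot\ell_r(u(r_i))\,dr.$$
By (11), $u$ is continuous at every point outside $\mathcal N$. Hence the last sum tends to $\int_s^t\dot\ell_r(u(r))\,dr$ as the mesh tends to $0$, and equality holds in (E).

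(b) By Baire's theorem, it suffices to show that the open set $\{g\in Z:(g,\ell,a)\in\mathcal O_m\}$ is dense. Let $g\in Z$ and $\varepsilon>0$. Proposition 8 gives $h$ with $\|h\|_{\rm Lip}<\varepsilon$ and a guide for $(g+h,\ell,a)$. Let $F$ be its set of points and $v$ its step function. Let $J$ be a finite union of compact intervals, of measure at most $2^{-m}$, containing the jump times in its interior.

Choose $k_n\in Z$ with $\|k_n\|_Z\le M\varepsilon$, $k_n\ge h-\frac1n$ on $X$ and $k_n\le h+\frac1n$ on $F$. Suppose that no $(g+k_n,\ell,a)$ belongs to $\mathcal O_m$. Then for each $n$ some datum within $\frac1n$ of it has a $\frac1n$-evolution violating (11). This contradicts Proposition 9 with $\eta_n=\frac2n$. □

## 5 Applications

### 5.1 Perturbed evolution principles

**Theorem 11 (Deville-Godefroy-Zizler principle for evolutions).** *Let $X$, $\Phi$ and $D$ be as in Section 2, and let $Z$ be admissible.*

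*(a) Let $\Lambda$ be a separable Banach space with a bounded linear map into $\operatorname{Lip}(X)$, and let $X_0\subset X$ be closed and separable. There is a dense $G_\delta$ set $G\subset Z$ such that, for each $g\in G$, the datum $(g,\ell,a)$ is well posed for all $(\ell,a)$ in a dense $G_\delta$ subset of $W^{1,1}(0,T;\Lambda)\times X_0$.*

*(b) For every regular load $\ell$ and every $a\in X$, the datum $(g,\ell,a)$ is well posed for all $g$ in a dense $G_\delta$ subset of $Z$.*

PROOF. Part (b) is Proposition 10. For (a), step functions are dense in $L^1(0,T;\Lambda)$. So $W^{1,1}(0,T;\Lambda)\times X_0$ contains a dense sequence $(\ell^i,a_i)$ in which every $\ell^i$ is piecewise affine. The set
$$G=\bigcap_i\{g\in Z:(g,\ell^i,a_i)\in\mathcal O\}$$
is a dense $G_\delta$. For $g\in G$, the set $\{(\ell,a):(g,\ell,a)\in\mathcal O\}$ is a $G_\delta$ which contains every $(\ell^i,a_i)$. □

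On a whole Banach space $B$ we use Definitions 1 and 3 with $g$ bounded and Lipschitz and $\ell\in W^{1,1}(0,T;B^*)$.

**Corollary 12 (Smooth evolution principle).** *Parts (a) and (b) of the Theorem of Section 1 hold.*

PROOF. Since $B^*$ is separable, $B$ has a Lipschitz $C^1$ bump function [5]. Fix $z\in\operatorname{dom}\Phi$ and $n\in\mathbb N$. Consider the data for which $\|g\|_\infty$, $\max_t\|\ell_t\|$ and $\|a\|$ are less than $n$. By superlinearity there is a closed ball $X_n$, containing $z$ and the ball of radius $n$, such that for all these data
$$E_t(y)\ge E_t(z)+R(z-y)+2\qquad(y\notin X_n,\ 0\le t\le T).$$

For $\eta\le1$, no point outside $X_n$ satisfies (S). Moreover, for $y\notin X_n$ and every $x$, we have $E_t(y)+R(y-x)\ge E_t(z)+R(z-x)$. So the $\eta$-evolutions in $B$ and in $X_n$ are the same.

By Lemma 5, Theorem 11 applies on $X_n$, with $Z=C^1_b(B)$, $\Lambda=B^*$ and $X_0=X_n$. If $R\ge c\|\cdot\|$, then $D$ is non-degenerate on $X_n$. Intersect the resulting dense $G_\delta$ subsets of $Z$ over all large $n$. This gives (b). It also gives (a), because a set which is residual in each member of a countable open cover is residual. □

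**Remark 13.** 1. For $D=0$ and $\ell=0$, Theorem 11(b) says that $\Phi+g$ generically has a strong minimum. For $B=\mathbb R^n$, where existence is classical, Corollary 12 gives generic uniqueness for non-convex energies.

2. The residual set in Theorem 11(a) cannot contain all loads in general. If $X$ has two points, $\Phi=0$, $D=0$ and $\ell_t\equiv g$, both constant maps are evolutions.

3. Let $Y$ be a Banach space ordered by a closed convex pointed cone $\mathcal K$, and let $e\in\operatorname{int}\mathcal K$. Let $\mathbf f:X\times X\to Y$ be continuous, diagonal null and lower transitive, with each $\mathbf f(x,\cdot)$ bounded below. The functional $\xi(y)=\min\{r:re-y\in\mathcal K\}$ of [9] is continuous, monotone and sublinear, so Theorem 11 applies to $\xi\circ\mathbf f$. Condition (S) then says that $u(t)$ solves the weak vector equilibrium problem of [8], with the load and the perturbation acting in the direction $e$.

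4. Let $X$ be the space of measurable subsets of a bounded domain, modulo null sets, with $d(A,A')=|A\triangle A'|$. Let $D$ be a positive multiple of $d$, and let $\ell_t(A)=\int_Ap_t$ with $p\in C^1([0,T];L^\infty)$. This is the state space of two-phase models without interface energy, for which one usually passes to a relaxation [15]. Theorem 11(b), with $Z=\operatorname{Lip}(X)$, gives an evolution of pure phases for a generic perturbation of any lsc energy bounded below. The perturbation need not be an integral functional.

5. We do not know whether Theorem 11(b) holds for every $C^1$ load when $D$ is degenerate. It does hold after replacing $D$ by $D+\varepsilon d$. Dissipations taking the value $+\infty$ are not covered by our results.

### 5.2 Optimality of the smoothness

The following result proves part (c) of the Theorem of Section 1. Let $(e_j)_{j\ge0}$ be the canonical basis of $\ell_2$. From now on $x_0$ denotes the coordinate $\langle x,e_0\rangle$. We take $T=4$ and the equivalent norm
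$$R(x)=|x_0|+\|x-x_0e_0\|.$$

**Theorem 14.** *There is a proper lsc function $\Phi\ge0$ on $\ell_2$, with bounded domain, with the following property. For every $\alpha\in(0,1]$ there is $\delta>0$ such that $(g,\ell,a)$ has no evolution whenever*
$$\|\nabla g\|_\infty\le\delta,\qquad\sup_{x\ne y}\frac{\|\nabla g(x)-\nabla g(y)\|}{\|x-y\|^\alpha}\le\delta,\qquad\max_t\|\ell_t-te_0\|\le\delta,\qquad a_0\le0.$$

PROOF. (i) *The energy.* Put $r_m=2^{-m}$, $\rho_m=10^{-3}4^{-m}$ and
$$z_{m,j}=r_me_0+\rho_me_j\qquad(1\le m\le j).$$
Call $\Sigma_j=\{z_{1,j},\dots,z_{j,j}\}$ a *branch*. The set $\Sigma=\{0\}\cup\bigcup_j\Sigma_j$ is closed, and each branch is open and closed in it.

Let $\varphi$ be the continuous convex function on $[0,\frac12]$ with $\varphi(0)=0$ and slope $1/(m+1)$ on $[r_{m+1},r_m]$. Set $\Phi(x)=\varphi(x_0)$ on $\Sigma$ and $\Phi=+\infty$ elsewhere. Since $(m+1)(m+2)2^{-m}\le3$, we can choose $\delta\le1/20$ such that
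$$32\bigl(10^{-3}2^{-m}+\delta2^{-\alpha m}\bigr)<\frac1{2(m+1)(m+2)}\qquad(m\ge1).\tag{12}$$
The function $G_t=g-\langle\ell_t-te_0,\cdot\rangle$ is $2\delta$-Lipschitz, and on $\Sigma\times\Sigma$
$$f_t(x,y)=\varphi(y_0)-\varphi(x_0)-t(y_0-x_0)+R(y-x)+G_t(y)-G_t(x).$$

(ii) *Jumps stay in a branch.* Let $x\ne y$ in $\Sigma$ satisfy $f_t(x,\cdot)\ge0$ and $f_t(x,y)=0$. If $y_0\le x_0$, then $f_t(x,y)\ge(\frac12-2\delta)R(y-x)>0$. So $y_0>x_0$, and $y=z_{m,j}$ for some $m$ and $j$.

Suppose that $x_0\le r_{m+2}$, and let $z=z_{m+1,j+1}$. For $v\in\{y,z\}$ we have $v_0-x_0\ge r_m/4$ and $\|v-x\|\le2r_m$. The component of $v-x$ orthogonal to $e_0$ has norm at most $2\rho_m$. Expanding $G_t$ at $x$ gives
$$\frac{f_t(x,v)}{v_0-x_0}=\frac{\varphi(v_0)-\varphi(x_0)}{v_0-x_0}+1-t+\langle\nabla G_t(x),e_0\rangle+\epsilon_v,$$
with $|\epsilon_v|\le16(10^{-3}2^{-m}+\delta2^{-\alpha m})$.

The difference quotient of $\varphi$ for $z$ is at most $1/(m+2)$. The one for $y$ is a convex combination of that quotient and of $1/(m+1)$, with weight at least $\frac12$ on the latter. So it is larger by at least $1/(2(m+1)(m+2))$. By (12) we get $f_t(x,z)<0$, a contradiction.

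Hence $x=z_{m+1,i}$ for some $i$. If $i\ne j$, then
$$f_t(x,z_{m,i})=f_t(x,z_{m,i})-f_t(x,y)\le-\rho_{m+1}+2\sqrt2\,\delta\rho_m<0,$$
again a contradiction. Thus $x$ and $y$ belong to the same branch.

(iii) *Conclusion.* Let $u$ be an evolution. Since $a_0\le0$, for $y=z_{m,j}$ we have
$$E_0(y)+R(y-a)-E_0(0)-R(-a)\ge r_m-\rho_m-4\delta r_m>0.$$
So $u(0)=0$ by (I). On the other hand $f_4(0,z_{1,1})<0$, so $u(4)$ belongs to some branch $\Sigma_j$.

By (E), $u$ has bounded variation, hence one-sided limits in $\Sigma$. As $\Phi$ is continuous on $\Sigma$, these limits are equilibrium points of $f_t$. Letting the interval in (E) shrink to $t$, we get
$$f_t(u(t-),u(t))=0\quad(t>0),\qquad f_t(u(t),u(t+))=0\quad(t<4).$$
By (ii), $u(t)$ and its one-sided limits lie either all inside $\Sigma_j$ or all outside it. Therefore $\{t:u(t)\in\Sigma_j\}$ is open and closed in $[0,4]$. It contains $4$ but not $0$, which is impossible. □

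The choice $g=0$ is allowed in Theorem 14. So the unperturbed system has no solution for an open set of loads and initial states, while by Corollary 12 a single perturbation, arbitrarily small in $C^1_b$, makes it well posed for a residual set of them.
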